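# Optimal Bregman Distances for Deep Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman proximal gradient (BPG) method trains a deep linear network with a constant step size, provided the loss is smooth adaptable to a kernel. The known kernels, beginning with those of Mukkamala, Westerkamp, Laude, Cremers and Ochs, are functions of Frobenius norms. For depth $N$ and width $d$, the curvature of any such kernel exceeds that of the loss by a factor of at least $d^{N-1}$. We construct a kernel for which this factor is $O(Nd\log N)$ on every spectral norm ball, for all data and all layer sizes. Its update requires one singular value decomposition per layer and the solution of scalar equations. We prove that the order $Nd\log N$ is optimal among all kernels when $d\ge4$ and the depth is at least polylogarithmic in the width. For shallower networks we give a second kernel with factor at most $4^N$, and we show that every width-independent bound must be exponential in the depth.

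## 1 Introduction

The squared loss of a deep linear neural network (DLNN) has no globally Lipschitz gradient. The smooth adaptable property [2, 4] replaces this requirement: one looks for a kernel $h$ whose curvature dominates that of the loss $g$ everywhere. BPG can then be run with a constant step size. Mukkamala, Westerkamp, Laude, Cremers and Ochs [12, Propositions 7 and 8] found such kernels for every depth.

A constant step size does not by itself give long steps, because the step length is governed by the curvature of $h$. We therefore compare the Lipschitz constants of $\nabla h$ and $\nabla g$ on the set where all layers have spectral norm at most $R$. We call the supremum of their ratio over $R$ the *overhead* of the kernel.

**Key contribution.** We reduce the overhead from exponential to nearly linear in the depth, and we prove a matching lower bound. For $N$ square layers of width $d\ge4$, the results are as follows.

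| Kernel | Overhead | Reference |
|---|---|---|
| Any function of the layers' Frobenius norms, including [12] | $\ge d^{N-1}$ | Proposition 5 |
| New kernel $h_a$ | $O(Nd\log N)$ | Theorem 6 |
| New kernel $h_b$ | $\le 4^N$ | Theorem 7 |
| Any kernel, if $N\ge2^{11}(\log_2d)^6$ | $\Omega(Nd\log N)$ | Theorem 9(i) |
| Any kernel | $\Omega(\min\{\sqrt d,2^{N/1600}\})$ | Theorem 9(ii) |

The kernel $h_a$ retains the convergence guarantee of BPG and has an explicit update. On a simple instance it reduces the number of iterations from $\Omega(d^{N-1})$ to $O(Nd\log N)$ (Section 5).

### 1.1 Related Work

**Bregman Proximal Minimization.** Smoothness relative to a kernel was developed for convex problems in [2, 11] and for non-convex problems in [4]. An inertial variant, CoCaIn BPG, is given in [14].

**Matrix Factorization.** A quartic Frobenius kernel for two factors appears in [13]. Dragomir, d'Aspremont and Bolte [7] improve on such kernels for symmetric factorization by adding a Gram term; see also [3]. Their work is the closest precedent for a kernel that depends on individual singular values, but it concerns only quartic kernels.

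**Deep Linear Neural Networks.** The kernels of [12] are functions of Frobenius norms. So are those of [10] for general polynomials and of [6] for deep networks. Proposition 5 applies to all of them, however their constants are tuned. Gradient descent with initialization-dependent step sizes is analyzed in [16].

**Convex Decompositions and Contractions.** A kernel yields a difference-of-convex decomposition of $g$. Good decompositions of polynomials are sought by algebraic methods in [1]. Testing such decompositions with martingales, as our lower bound does, is an idea used by Kalton, Konyagin and Veselý [8]. The small rotations in our martingale are inspired by interaction-free measurement [9]. Our upper bound uses the log-determinant barrier [15] and the characteristic function of a contraction [18]. Other estimates for derivatives along paths of contractions can be found in [17].

## 2 Bregman Proximal Minimization

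We recall the concepts of [4] for functions that are finite on a whole Euclidean space. We write $\nabla^2u(x)[H]$ for the second derivative of $u$ at $x$ in direction $H$. Logarithms are natural unless a base is shown.

### 2.1 Smooth Adaptable Functions

A *kernel* is a convex $C^1$ function $h$. Its Bregman distance is
$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

**Definition 1.** The pair $(g,h)$ is *$L$-smooth adaptable* ($L$-smad) if $Lh-g$ and $Lh+g$ are convex. We call $h$ *admissible* for $g$ if this holds with $L=1$.

Rescaling $h$ shows that $L=1$ is no restriction. For admissible $h$ we have the descent inequality
$$g(x)\le g(y)+\langle\nabla g(y),x-y\rangle+D_h(x,y).\tag{2.1}$$

### 2.2 Bregman Proximal Gradient

To minimize $f+g$, BPG fixes an admissible kernel and a step size $0<\lambda<1$, and iterates
$$x^{k+1}\in\operatorname*{argmin}_u\Big\{f(u)+\langle\nabla g(x^k),u-x^k\rangle+\tfrac1\lambda D_h(u,x^k)\Big\}.\tag{2.2}$$

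The following is a special case of the convergence theorem of [4].

**Theorem 2 (Global Convergence of BPG).** Let $g$ be a polynomial. Let $f$ be proper, lower semicontinuous, convex and semi-algebraic, with $f+g$ bounded below. Let $h$ be admissible and strongly convex, with $\nabla h$ Lipschitz on bounded sets. Then every bounded BPG sequence has finite length and converges to a critical point of $f+g$.

## 3 Bregman Distances for DLNN

Let $N\ge2$ and $W=(W_1,\dots,W_N)$ with $W_i\in\mathbb R^{d_i\times d_{i+1}}$. For data $X\ne0$ and $Y$, the loss is
$$g(W)=\tfrac12\|W_1\cdots W_NX-Y\|_F^2 .$$
We write $\|\cdot\|_2$ for the spectral norm and set
$$d=\max\{d_2,\dots,d_N\},\qquad \alpha=\|X\|_2^2,\qquad\beta=\|XY^T\|_2 .$$
The parameter space has the Euclidean norm given by $\|W\|_F^2=\sum_i\|W_i\|_F^2$. Put
$$\|W\|_\infty=\max_i\|W_i\|_2,\qquad\mathcal B_R=\{W:\|W\|_\infty\le R\}.$$
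For example, all networks with orthogonal layers lie in $\mathcal B_1$. For a $C^1$ function $u$, let $L_u(R)$ be the least Lipschitz constant of $\nabla u$ on $\mathcal B_R$ with respect to $\|\cdot\|_F$.

**Lemma 3.** For every $R>0$, the constant $L_g(R)$ lies between the maximum and the sum of
$$(2N-1)\alpha R^{2N-2}\qquad\text{and}\qquad(N-1)\beta R^{N-2}.$$

**Definition 4.** The *overhead* and the *asymptotic overhead* of an admissible kernel are
$$\kappa(h)=\sup_{R>0}\frac{L_h(R)}{L_g(R)},\qquad\kappa_\infty(h)=\limsup_{R\to\infty}\frac{L_h(R)}{L_g(R)} .$$

Admissibility implies $1\le\kappa_\infty(h)\le\kappa(h)$. We prove upper bounds for $\kappa$ and lower bounds for $\kappa_\infty$, so each bound holds for both quantities.

**Proposition 5.** Let $d_1=\dots=d_{N+1}=d$. If an admissible kernel $h$ depends only on $\|W_1\|_F,\dots,\|W_N\|_F$, then
$$L_h(R)\ge d^{N-1}(2N-1)\alpha R^{2N-2}\qquad\text{for all }R>0 .$$
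In particular, $\kappa_\infty(h)\ge d^{N-1}$.

Lemma 3 and Proposition 5 are proved in Section A.1.

### 3.1 Smooth Adaptable Property for DLNN

#### 3.1.1 Deep Networks

We replace the squared Frobenius norm of a layer by a smoothed squared spectral norm. Set
$$\varepsilon=\frac1{2Nd\log(N+1)},\qquad c=\frac{14e^3}{\varepsilon}.$$
For a matrix $A$ of the size of a layer, define
$$q(A)=\inf_{(t,U):\ t>\|U\|_2}\Big\{t^2-\varepsilon t^2\log\det\big(I-t^{-2}U^TU\big)+N\|A-U\|_F^2\Big\},\tag{3.1}$$
and let $Q(W)=\frac1N\sum_{i=1}^Nq(W_i)$.

**Theorem 6 (Main Result).** The function $g$ is $1$-smad with respect to the kernel
$$h_a(W)=c\big(\alpha\,Q(W)^N+2\beta\,Q(W)^{N/2}\big).$$
For every $R>0$,
$$L_{h_a}(R)\le32\,cN\big(\alpha R^{2N-2}+\beta R^{N-2}\big).\tag{3.2}$$
Consequently,
$$\kappa(h_a)\le5\cdot10^4\,Nd\log(N+1).$$

The proof is given in Section A.4. Its main ingredient is Lemma 12, which bounds the second derivative of the trace of a product of contractions with a constant independent of the number of factors. The same kernel serves even and odd $N$.

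#### 3.1.2 Wide Networks

Suppose the product $A_1\cdots A_n$ is defined and square. Let $Z=\operatorname{cyc}(A_1,\dots,A_n)$ be the block matrix with $A_i$ in position $(i,i+1)$, indices modulo $n$, and zeros elsewhere. Define
$$\Phi(A_1,\dots,A_n)=\frac1{2\pi n}\int_0^{2\pi}\operatorname{tr}\big|e^{\mathrm i\vartheta}Z+e^{-\mathrm i\vartheta}Z^T\big|^n\,d\vartheta .$$

**Theorem 7.** The function $g$ is $1$-smad with respect to the kernel
$$h_b(W)=\frac\alpha2\,\Phi\Big(W_N^T,\dots,W_1^T,W_1,\dots,W_{N-1},\frac{W_NXX^T}\alpha\Big)+\beta\,\Phi\Big(W_1,\dots,W_{N-1},\frac{W_NXY^T}\beta\Big),$$
where the second term is omitted if $\beta=0$. Moreover, $\kappa(h_b)\le4^N$.

The proof is given in Section A.5.

**Strong convexity of $h$.** By Lemma 14, $Q$ is $\frac{2\varepsilon}{7N}$-strongly convex and $\nabla Q$ is $2$-Lipschitz. Hence, for every $\rho>0$, Theorem 2 applies to both $h_a+\rho Q$ and $h_b+\rho Q$.

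### 3.2 Closed Form Updates for BPG

Although $q$ is defined by a minimization, the inverse of its gradient is explicit up to one scalar equation.

**Proposition 8.** Let $f=0$, $h=h_a+\rho Q$ and $P=\nabla h(W^k)-\lambda\nabla g(W^k)$. If $P=0$, then $W^{k+1}=0$. Otherwise $W^{k+1}$ is obtained in two steps.

1. If $P_i=0$, set $V_i=0$. If $P_i\ne0$, take a singular value decomposition $P_i=O_1\operatorname{diag}(p_j)O_2^T$ and let $t>0$ be the unique solution of
$$\sum_j\Big(\frac{z_j^2}{1-z_j^2}+\log(1-z_j^2)\Big)=\frac1\varepsilon,\qquad z_j=\frac{p_j}{\varepsilon t+\sqrt{\varepsilon^2t^2+p_j^2}}.\tag{3.3}$$
Set $V_i=O_1\operatorname{diag}\big(tz_j+\frac{p_j}{2N}\big)O_2^T$.

2. With $\nu=\sqrt{\langle P,V\rangle/(2N)}$, set $W^{k+1}=\frac r\nu V$, where $r$ is the unique positive root of
$$c\alpha r^{2N-1}+c\beta r^{N-1}+\frac\rho Nr=\nu.\tag{3.4}$$

The proof is given in Section B.1. Since $\nabla h(W^{k+1})=P$, the gradient of $h$ has to be evaluated only at the initial point.

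**Regularization.** Suppose $f$ is convex and depends only on the singular values of the layers, as weight decay and the nuclear norm do. By von Neumann's trace inequality, $W_i^{k+1}$ has the singular vectors of $P_i$. The update then reduces to a strongly convex problem in at most $Nd$ variables.

## 4 Optimality of the Bregman Distances

The next result applies to every admissible kernel, without any assumption of symmetry or computability.

**Theorem 9.** Let $d_2=\dots=d_N=d\ge4$. Let $X\ne0$ and $Y$ be arbitrary, and let $h$ be admissible.

(i) If $N\ge2^{11}(\log_2d)^6$, then $\kappa_\infty(h)\ge10^{-9}\,Nd\log N$.

(ii) For every $N\ge2$, $\kappa_\infty(h)\ge\frac1{24}\min\{\sqrt d,\ 2^{N/1600}\}$.

The proof is given in Appendix C. Together with Theorem 6, part (i) shows that
$$\inf_{h\text{ admissible}}\kappa(h)=\Theta(Nd\log N)$$
in its range of $N$ and $d$, with absolute constants and for all data. Part (ii) shows that the factor $4^N$ in Theorem 7 cannot be replaced by a subexponential function of $N$.

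## 5 Discussion of BPG Variants

**The base algorithm BPG.** The overhead controls the progress of every iteration.

**Proposition 10.** Let $f=0$ and $h=h_0+\rho Q$, where $h_0$ is admissible, $\kappa(h_0)<\infty$ and $\rho>0$. If $W^k\neq0$, then
$$g(W^{k+1})\le g(W^k)-\frac{\lambda\,\|\nabla g(W^k)\|_F^2}{30\,\kappa(h_0)\,L_g(\|W^k\|_\infty)+4\rho}.$$

Up to the overhead, BPG thus has the guarantee of a gradient step tuned to the current spectral norms, without line search.

**Spectral vs Frobenius kernels.** The difference in overhead can be seen in the iteration count.

**Proposition 11.** Let all $d_i=d$, $X=I$, $Y=2I$, $f=0$ and $\frac12\le\lambda<1$. Start BPG at $(I,\dots,I)$.

(i) With $h=h_a+Q$, the loss falls to a fraction $\delta\le\frac12$ of its initial value within $O(Nd\log N\,\log(1/\delta))$ iterations.

(ii) With any strongly convex admissible kernel that depends only on $\|W\|_F$, at least $0.6\,d^{N-1}$ iterations are needed for $\delta=\frac14$.

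Both propositions are proved in Appendix B.

**Closed form inertia.** CoCaIn BPG [14] needs a point $y^k=x^k+\gamma_k(x^k-x^{k-1})$ with $D_h(x^k,y^k)\le\delta D_h(x^{k-1},x^k)$ for a given $\delta>0$. As in [12], this condition can be met without backtracking. Let $x^k\ne x^{k-1}$ and $R=\max\{\|x^k\|_\infty,\|2x^k-x^{k-1}\|_\infty\}$. It suffices to take $\gamma_k\in[0,1]$ with
$$\gamma_k^2\le\frac{2\delta D_h(x^{k-1},x^k)}{L_h(R)\|x^k-x^{k-1}\|_F^2}.$$
For $h=h_a+\rho Q$, the constant $L_h(R)$ is at most the right side of (3.2) plus $2\rho$.

**Limitations.** The absolute constants have not been optimized. For small networks, or near weights of rank one, a Frobenius kernel may give longer steps. We have no closed form update for $h_b$ or for L1-regularization. Theorem 9 bounds the curvature of kernels and is not a lower bound on iteration counts.

## Conclusion and Extensions

Replacing Frobenius norms by a smoothed spectral norm reduces the overhead of the smooth adaptable property for DLNN from at least $d^{N-1}$ to $O(Nd\log N)$. This order is optimal for $d\ge4$ and $N\ge2^{11}(\log_2d)^6$. The exact order for shallower networks remains open, as does the best base in the width-independent bound.

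# Appendix

## A Bregman Distance and $L$-smad Property

Throughout, we write $g=g_1-g_2+\frac12\|Y\|_F^2$, where
$$g_1(W)=\tfrac12\operatorname{tr}(W_N^T\cdots W_1^TW_1\cdots W_NXX^T),\qquad g_2(W)=\operatorname{tr}(W_1\cdots W_NXY^T).$$

### A.1 Proof of Lemma 3 and Proposition 5

Consider $\operatorname{tr}(A_1\cdots A_nC)$ with $\|A_a\|_2\le R$. Its second derivative in direction $(H_1,\dots,H_n)$ is bounded in modulus by
$$\|C\|_2R^{n-2}\sum_{a\ne b}\|H_a\|_F\|H_b\|_F\le(n-1)\|C\|_2R^{n-2}\sum_a\|H_a\|_F^2 .$$
Applying this to $g_1$ and $g_2$ gives the upper bound in Lemma 3.

For unit vectors $u_i\in\mathbb R^{d_i}$, let $E_i=u_iu_{i+1}^T$. Then $\|E\|_F^2=N$ and
$$g(\tau E)=\tfrac12\tau^{2N}\|X^Tu_{N+1}\|^2-\tau^Nu_{N+1}^TXY^Tu_1+\tfrac12\|Y\|_F^2 .$$
Choose the sign of $u_1$ so that the coefficient of $\tau^N$ is nonnegative. The second derivative at $\tau=R$ is at most $NL_g(R)$. Taking leading singular vectors, first of $X$ and then of $XY^T$, gives the two lower bounds.

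For Proposition 5, take $E$ as above with $\|X^Tu_{N+1}\|^2=\alpha$, and set $\tilde h(w)=h(wI,\dots,wI)$. By assumption, $\tilde h(w)=h(w\sqrt d\,E)$. Since $h-g$ is convex,
$$w\mapsto\tilde h(w)-\tfrac\alpha2d^Nw^{2N}\quad\text{is convex on }[0,\infty).\tag{A.1}$$
On the other hand, $\tilde h'$ is $NdL_h(R)$-Lipschitz on $[0,R]$. Hence $NdL_h(R)\ge N(2N-1)\alpha d^NR^{2N-2}$. The claim on $\kappa_\infty$ follows from Lemma 3. ∎

### A.2 Results for $g$

For $\|Z\|_2<1$, define the quadratic form
$$\omega_Z(H)=\|(I-ZZ^T)^{-1/2}H\|_F^2+\|H(I-Z^TZ)^{-1/2}\|_F^2 .$$
It satisfies $\omega_Z(H)\ge2\|H\|_F^2$ and $\omega_{Z^T}(H^T)=\omega_Z(H)$. For fixed singular vectors, it is nondecreasing in the singular values of $Z$.

We use the matrix form of von Neumann's inequality, a consequence of the unitary dilation theorem [18, Chapter I]. For $\|T\|_2\le1$ and finitely many matrices $C_b$, it states that
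$$\Big\|\sum_{b\ge0}C_b\otimes T^b\Big\|_2\le\max_{|\zeta|=1}\Big\|\sum_{b\ge0}C_b\zeta^b\Big\|_2.\tag{A.2}$$

**Lemma 12.** Let $\|Z_i\|_2<1$ for all $i$, and let
$$\varphi(\tau)=\operatorname{tr}\big((Z_1+\tau H_1)\cdots(Z_n+\tau H_n)C\big).$$
Then
$$|\varphi''(0)|\le2\|C\|_2\sum_{i=1}^n\omega_{Z_i}(H_i).$$

*Proof.* By homogeneity in $C$, it suffices to show $|\varphi''(0)|\le2\sum_i\omega_{Z_i}(H_i)$ when $\|C\|_2<1$. In that case $C$ is one more factor, with direction zero. We may therefore omit $C$ and assume $n\ge2$.

Let $Z=\operatorname{cyc}(Z_1,\dots,Z_n)$ and $H=\operatorname{cyc}(H_1,\dots,H_n)$. Then $\|Z\|_2<1$, $\omega_Z(H)=\sum_i\omega_{Z_i}(H_i)$ and $n\varphi(\tau)=\operatorname{tr}(Z+\tau H)^n$. Thus
$$\varphi''(0)=\sum_{a+b=n-2}\operatorname{tr}(Z^aHZ^bH)=2\sum_{a+b=n-2}\Big(1-\frac{a+1}n\Big)\operatorname{tr}(Z^aHZ^bH),\tag{A.3}$$
where the second equality uses the symmetry in $a$ and $b$.

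Set $\Delta=(I-Z^TZ)^{1/2}$ and $\Delta_*=(I-ZZ^T)^{1/2}$. Consider the characteristic function
$$\Theta(\zeta)=-Z^T+\zeta\Delta(I-\zeta Z)^{-1}\Delta_*=-Z^T+\sum_{a\ge0}\zeta^{a+1}\Delta Z^a\Delta_* .$$
For $|\zeta|=1$ and a vector $u$, put $x=\zeta(I-\zeta Z)^{-1}\Delta_*u$. The orthogonal matrix
$$\begin{pmatrix}Z&\Delta_*\\ \Delta&-Z^T\end{pmatrix}$$
maps $(x,u)$ to $(x/\zeta,\Theta(\zeta)u)$. Hence $\|\Theta(\zeta)\|_2=1$ on the unit circle.

For $a+b=n-2$, let $C_b=(1-\frac{a+1}n)\Delta Z^a\Delta_*$. The polynomial $-Z^T+\sum_{a+b=n-2}C_b\zeta^{a+1}$ is a Fejér mean of $\Theta$, so it has norm at most $1$ on the circle. Remove its constant term, replace $\zeta$ by $\bar\zeta$ and multiply by $\zeta^{n-1}$. This gives
$$\Big\|\sum_bC_b\zeta^b\Big\|_2\le2\qquad(|\zeta|=1).$$
By (A.2) with $T=Z^T$, the map $K\mapsto\sum_bC_bKZ^b$ has norm at most $2$ with respect to the Frobenius norm.

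Finally, let $K=\Delta_*^{-1}H$ and $K'=H\Delta^{-1}$. Then (A.3) yields
$$|\varphi''(0)|=2\Big|\operatorname{tr}\Big(\sum_bC_bKZ^bK'\Big)\Big|\le4\|K\|_F\|K'\|_F\le2\omega_Z(H).\qquad∎$$

**Proposition 13.** Suppose all $W_i\ne0$. Put $\theta_i=\sqrt{1+1/N}\,\|W_i\|_2$ and $\theta=\big(\frac1N\sum_i\theta_i^2\big)^{1/2}$. Then
$$|\nabla^2g(W)[H]|\le2e\big(\alpha\theta^{2N-2}+\beta\theta^{N-2}\big)\sum_{i=1}^N\omega_{W_i/\theta_i}(H_i).$$

*Proof.* Let $t_i=\theta\exp\big((\theta_i^2/\theta^2-1)/2\big)$. Then $\prod_it_i=\theta^N$ and $t_i^2\ge\theta^2/e$. Since $e^{y-1}\ge y$, we also have $t_i\ge\theta_i$. Consequently
$$\omega_{W_i/t_i}(H_i/t_i)\le e\,\theta^{-2}\omega_{W_i/\theta_i}(H_i).$$
Apply Lemma 12 to $\theta^{-N}g_2$, with factors $W_i/t_i$ and directions $H_i/t_i$. Apply it also to $2\theta^{-2N}g_1$, with these factors and their transposes. Adding the resulting bounds for $g_1$ and $g_2$ proves the claim. ∎

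### A.3 Results for $q$

Let $\eta=(1+\frac1N)(1+\frac1{2N})$, so that $\eta<2$.

**Lemma 14.** The function $q$ has the following properties.

(i) $\frac N{N+1}\|A\|_2^2\le q(A)\le\eta\|A\|_2^2$.

(ii) It is convex, even, homogeneous of degree two and $C^1$. Its gradient is $2N$-Lipschitz and satisfies $\|\nabla q\|_F^2\le4\eta q$.

(iii) It is smooth at every $A\ne0$. With $\theta=\sqrt{1+1/N}\,\|A\|_2$,
$$\nabla^2q(A)[H]\ge\frac\varepsilon7\,\omega_{A/\theta}(H).$$

*Proof.* Let $B(Z)=-\log\det(I-Z^TZ)\ge0$. On the open convex cone $t>\|U\|_2$, put
$$F(t,U)=t^2\big(1+\varepsilon B(U/t)\big).$$
The objective in (3.1) is $F(t,U)+N\|A-U\|_F^2$.

(i) The lower bound follows from $F(t,U)\ge\|U\|_2^2$ and
$$\|A\|_2^2\le\big(\|U\|_2+\|A-U\|_F\big)^2\le\big(1+\tfrac1N\big)\big(\|U\|_2^2+N\|A-U\|_F^2\big).$$
Clearly $q(0)=0$. For $A\neq0$, take $U=A$ and $t=\theta$. Since $A$ has rank at most $d$, we have $\varepsilon B(A/\theta)\le\varepsilon d\log(N+1)=\frac1{2N}$. This gives the upper bound.

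(ii) Write $\hat Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$ and $S=(I-\hat Z)^{-1}$. Then $B(Z)=-\log\det(I-\hat Z)$, and its first two derivatives in direction $V$ are
$$B'[V]=\operatorname{tr}(S\hat V),\qquad B''[V]=\operatorname{tr}(S\hat VS\hat V).$$
We have $S\succeq\frac12I$, and the diagonal blocks of $S$ are $(I-ZZ^T)^{-1}$ and $(I-Z^TZ)^{-1}$. Moreover, $S^{1/2}\hat VS^{1/2}$ has rank at most $2d$. Therefore
$$B''[V]\ge\tfrac12\omega_Z(V),\qquad B'[V]^2\le2d\,B''[V].$$
Let $Z=U/t$ and $V=K-\tau Z$. The second derivative of $F$ in direction $(\tau,K)$ is
$$F''[\tau,K]=2\tau^2(1+\varepsilon B(Z))+2\varepsilon\tau B'[V]+\varepsilon B''[V].$$
Since $2|\tau B'[V]|\le4d\tau^2+\frac12B''[V]$ and $4\varepsilon d\le1$, we obtain
$$F''[\tau,K]\ge\tau^2(1+\varepsilon B(Z))+\tfrac\varepsilon4\omega_Z(V).\tag{A.4}$$
Thus $F$ has a positive definite Hessian. It follows that $q$ is a Moreau envelope of the finite convex function $U\mapsto\inf_tF(t,U)$. It is therefore convex and $C^1$, with a $2N$-Lipschitz gradient.

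Evenness and homogeneity are clear from (3.1). Hence $\sqrt q$ is a norm. By (i) it is at most $\sqrt\eta\,\|\cdot\|_F$, so it is $\sqrt\eta$-Lipschitz. This gives $\|\nabla q\|_F^2\le4\eta q$.

(iii) The objective in (3.1) is coercive, and it tends to $+\infty$ at every boundary point of the cone other than the vertex. At the vertex its lower limit is at least $N\|A\|_F^2$, which exceeds $q(A)$ by (i). So there is a unique minimizer $(t,U)$ in the open cone. By (A.4) and the implicit function theorem, it depends smoothly on $A$. The Schur complement formula gives
$$\nabla^2q(A)[H]=\min_{\tau,K}\big\{F''[\tau,K]+2N\|H-K\|_F^2\big\}.\tag{A.5}$$
Let $z_1\ge z_2\ge\cdots$ be the singular values of $Z=U/t$. We have $\nabla q(A)=2N(A-U)$, and the minimizer is characterized by
$$2N(A-U)=2\varepsilon tZ(I-Z^TZ)^{-1},\tag{A.6}$$
$$1+\varepsilon B(Z)=\varepsilon\sum_j\frac{z_j^2}{1-z_j^2}=\frac\varepsilon2\omega_Z(Z).\tag{A.7}$$

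By (A.6), $A$ has the same singular vectors as $Z$, and its singular values are
$$a_j=tz_j\Big(1+\frac\varepsilon{N(1-z_j^2)}\Big).$$
Hence $a_j/a_1\le z_j/z_1$. By (A.7), $1\le\varepsilon dz_1^2/(1-z_1^2)$, so $z_1^{-2}\le1+\varepsilon d\le1+\frac1N$. Together these inequalities give $a_j/\theta\le z_j$.

The form $\omega=\omega_{A/\theta}$ therefore satisfies $\omega\le\omega_Z$. It also satisfies $\omega\le2(N+1)\|\cdot\|_F^2\le3N\|\cdot\|_F^2$. By (A.4) and (A.7), the expression minimized in (A.5) is at least
$$\tfrac\varepsilon2\,\omega(\tau Z)+\tfrac\varepsilon4\,\omega(K-\tau Z)+\tfrac23\,\omega(H-K).$$
The three arguments sum to $H$. By the Cauchy–Schwarz inequality, this expression is at least
$$\frac{\omega(H)}{2/\varepsilon+4/\varepsilon+3/2}\ge\frac\varepsilon7\,\omega(H).\qquad∎$$

### A.4 Proof of Theorem 6

By Lemma 14, $h_a$ is convex and $C^1$. It is smooth on the dense open set $\Omega$ where all $W_i\ne0$. A line through a point of $\Omega$ meets the complement of $\Omega$ in finitely many points. By continuity, it thus suffices to prove the required Hessian bounds on $\Omega$.

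For $p\in\{N,N/2\}$,
$$\nabla^2(Q^p)[H]=pQ^{p-1}\nabla^2Q[H]+p(p-1)Q^{p-2}\langle\nabla Q,H\rangle^2.\tag{A.8}$$
The last term is nonnegative. With the notation of Proposition 13, Lemma 14(iii) gives
$$\nabla^2h_a(W)[H]\ge2e^3\big(\alpha Q^{N-1}+\beta Q^{N/2-1}\big)\sum_i\omega_{W_i/\theta_i}(H_i).$$
By Lemma 14(i), $\theta^2\le(1+\frac1N)^2Q$. Hence $\theta^{2N-2}\le e^2Q^{N-1}$ and $\theta^{N-2}\le e^2Q^{N/2-1}$. Proposition 13 now gives $\nabla^2h_a\succeq\pm\nabla^2g$, so $h_a$ is admissible.

For the upper bound, Lemma 14(ii) gives $\nabla^2Q\preceq2I$ and $\|\nabla Q\|_F^2\le4\eta Q/N$. Since $\eta(N-1)/N\le\frac54$, formula (A.8) yields $\nabla^2(Q^p)\preceq7pQ^{p-1}I$. On $\mathcal B_R$ we have $Q\le\eta R^2$, and $7\eta^N\le7e^{3/2}<32$. This proves (3.2).

Finally, Lemma 3 gives
$$N\big(\alpha R^{2N-2}+\beta R^{N-2}\big)\le\Big(\frac N{2N-1}+\frac N{N-1}\Big)L_g(R)\le\frac83L_g(R).\tag{A.9}$$
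Therefore
$$\kappa(h_a)\le\tfrac{256}3\cdot28e^3Nd\log(N+1)\le5\cdot10^4Nd\log(N+1).\qquad∎$$

### A.5 Proof of Theorem 7

We use two standard facts about $S\mapsto\operatorname{tr}\phi(S)$ on Hermitian matrices with spectrum in an interval [5]. This function is convex if $\phi$ is convex, and it is $C^1$ if $\phi$ is $C^1$. In particular, $\Phi$ is convex and $C^1$.

Let $S_\vartheta=e^{\mathrm i\vartheta}Z+e^{-\mathrm i\vartheta}Z^T$. The coefficients of $e^{\pm\mathrm in\vartheta}$ in $\operatorname{tr}S_\vartheta^n$ both equal $\operatorname{tr}Z^n=n\operatorname{tr}(A_1\cdots A_n)$. Thus
$$\Phi\pm\operatorname{tr}(A_1\cdots A_n)=\frac1{2\pi n}\int_0^{2\pi}\operatorname{tr}\big(|S_\vartheta|^n\pm\cos(n\vartheta)S_\vartheta^n\big)\,d\vartheta .$$
The scalar functions $|x|^n\pm\cos(n\vartheta)x^n$ are convex, so the right side is convex. In both terms of $h_b$, the matrix $Z$ depends linearly on $W$. Hence $h_b\pm g$ are convex.

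Let $\Lambda=n(n-1)(2R)^{n-2}$. The function $\frac\Lambda2x^2-|x|^n$ is convex on $[-2R,2R]$, and the mean of $\operatorname{tr}S_\vartheta^2$ over $\vartheta$ is $2\|Z\|_F^2$. So $\frac\Lambda n\|Z\|_F^2-\Phi$ is convex on $\{\|Z\|_2\le R\}$. Since $\Phi$ is convex, $\nabla\Phi$ is $2(n-1)(2R)^{n-2}$-Lipschitz there.

The two maps $W\mapsto Z$ send $\mathcal B_R$ into this set. Their squared operator norms are at most $2$ and $1$, respectively. By Lemma 3,
$$L_{h_b}(R)\le2\alpha(2N-1)(2R)^{2N-2}+2\beta(N-1)(2R)^{N-2}\le\big(2^{2N-1}+2^{N-1}\big)L_g(R)\le4^NL_g(R).\qquad∎$$

## B Update Steps

### B.1 Proof of Proposition 8

The next iterate is the unique solution of $\nabla h(W)=P$. For $P=0$, this is $W=0$.

The function $y\mapsto\frac y{1-y}+\log(1-y)$ increases strictly from $0$ to $\infty$ on $[0,1)$. If $p_j>0$, then $z_j$ decreases strictly from $1$ to $0$ as $t$ runs through $(0,\infty)$. Hence (3.3) has a unique solution.

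The numbers $z_j$ satisfy $2\varepsilon tz_j/(1-z_j^2)=p_j$. Therefore (A.6) and (A.7) hold with $A=V_i$, $Z=O_1\operatorname{diag}(z_j)O_2^T$ and $U=tZ$. This shows that $\nabla q(V_i)=P_i$, which also holds when $P_i=0$. Euler's identity gives $Q(V)=\nu^2$.

For $W=\frac r\nu V$, homogeneity now gives $Q(W)=r^2$ and
$$\nabla_{W_i}h(W)=\Big(c\alpha r^{2N-2}+c\beta r^{N-2}+\frac\rho N\Big)\frac r\nu\,P_i .$$
This equals $P_i$ when (3.4) holds. The left side of (3.4) increases strictly from $0$ to $\infty$, so its positive root is unique. ∎

### B.2 Proof of Proposition 10

Let $R=\|W^k\|_\infty$, $R'=(1+\frac1N)R$ and $\bar L=15\kappa(h_0)L_g(R)+2\rho$. Lemma 3 gives $L_g(R')\le2e^2L_g(R)$, so $L_h(R')\le\bar L$. By (A.9),
$$\|\nabla_{W_i}g(W^k)\|_2\le\alpha R^{2N-1}+\beta R^{N-1}\le\frac{8R}{3N}L_g(R).$$
Thus $U=W^k-\frac\lambda{\bar L}\nabla g(W^k)$ lies in $\mathcal B_{R'}$, and $D_h(U,W^k)\le\frac{\bar L}2\|U-W^k\|_F^2$. By (2.1) and the minimality in (2.2),
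$$g(W^{k+1})\le g(W^k)+\langle\nabla g(W^k),U-W^k\rangle+\frac1\lambda D_h(U,W^k)\le g(W^k)-\frac\lambda{2\bar L}\|\nabla g(W^k)\|_F^2.\qquad∎$$

### B.3 Proof of Proposition 11

At a point $(wI,\dots,wI)$, the subproblem (2.2) is invariant under permutations of the layers and under simultaneous orthogonal conjugation. Its solution is unique, so $W^k=(w_kI,\dots,w_kI)$ for all $k$.

Let $\tilde g(w)=\frac d2(w^N-2)^2$ and $\tilde h(w)=h(wI,\dots,wI)$. Then
$$\tilde h'(w_{k+1})=(\tilde h-\lambda\tilde g)'(w_k).$$
Here $\tilde h'$ is strictly increasing and $\tilde h-\lambda\tilde g$ is convex. Also, $\tilde g'\le0$ on $[1,2^{1/N}]$, with equality at the right endpoint. By induction,
$$1\le w_k\le w_{k+1}\le2^{1/N}.$$

(i) On this interval, $\|\nabla g(W^k)\|_F^2\ge2Ng(W^k)$ and $L_g(w_k)\le12N$. Proposition 10 gives
$$g(W^{k+1})\le\Big(1-\frac1{362\,\kappa(h_a)}\Big)g(W^k),$$
and Theorem 6 yields the claim.

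(ii) On the same interval, $|\tilde g'|\le Nd$. By (A.1),
$$w_{k+1}-w_k\le\frac{d^{1-N}}{2N-1}.$$
Reaching a quarter of the initial loss requires $w_k\ge(3/2)^{1/N}\ge1+0.4/N$. This takes at least $0.4\,\frac{2N-1}Nd^{N-1}\ge0.6\,d^{N-1}$ steps. ∎

## C Lower Bounds

We construct a martingale of weights along which the loss oscillates many times. Each oscillation forces the expected value of the kernel to increase. Comparing the total increase with an upper bound at the final point proves Theorem 9.

### C.1 A Martingale Inequality

Assume $\kappa:=\kappa_\infty(h)<\infty$. Consider
$$h_R(W)=\frac{D_h(RW,0)}{\alpha R^{2N}}.$$
These functions are nonnegative, and they vanish at $0$ together with their gradients. By Lemma 3,
$$\limsup_{R\to\infty}L_{h_R}(s)\le\kappa(2N-1)s^{2N-2}\qquad(s>0).$$
By the Arzelà–Ascoli theorem, they converge locally in $C^1$ along some sequence $R\to\infty$. The limit $\bar h\ge0$ satisfies
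$$\bar h(0)=0,\qquad\nabla\bar h(0)=0,\qquad L_{\bar h}(s)\le\kappa(2N-1)s^{2N-2}.\tag{C.1}$$
Since $g(RW)/(\alpha R^{2N})$ tends to $\bar g(W):=g_1(W)/\alpha$, the functions $\bar h\pm\bar g$ are convex.

Fix an integer $\ell\ge1$ with $2^{\ell+1}\le d$, and set
$$m=2^\ell,\qquad r=2^{-\ell/N}.$$
Call $W\in\mathcal B_1$ *thin* if every layer has rank at most $2m$ and at most two singular values larger than $r$.

**Lemma 15.** Let $W^0,\dots,W^T$ be a martingale with finitely many values, such that $W^T$ is always thin. Then
$$\sum_{t=1}^T\big|\mathbb E\bar g(W^t)-\mathbb E\bar g(W^{t-1})\big|\le3\kappa .$$

*Proof.* Jensen's inequality for $\bar h\pm\bar g$ bounds the $t$-th term by $\mathbb E\bar h(W^t)-\mathbb E\bar h(W^{t-1})$. Since $\bar h\ge0$, it remains to show that $\bar h(W)\le3\kappa$ for thin $W$.

Truncating the singular values at $r$ gives $W=W'+(1-r)E$, where
$$W'\in\mathcal B_r,\qquad\|W'\|_F^2\le2mNr^2,\qquad E\in\mathcal B_1,\qquad\|E\|_F^2\le2N.$$
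Integrate (C.1) along the segment from $0$ to $W'$, and use $r^N=1/m$. This gives
$$\|\nabla\bar h(W')\|_F\le\kappa r^{2N-2}\|W'\|_F,\qquad\bar h(W')\le\frac{\kappa r^{2N-2}\|W'\|_F^2}{2N}\le\frac\kappa m .$$
Since $Nr^{N-1}(1-r)\le1$, we also get
$$(1-r)\langle\nabla\bar h(W'),E\rangle\le2\kappa\sqrt m\,r^N=\frac{2\kappa}{\sqrt m}.$$
For $r\le s\le1$, the point $W'+(s-r)E$ lies in $\mathcal B_s$. Taylor's formula gives
$$D_{\bar h}(W,W')\le2N\int_r^1(1-s)\,\kappa(2N-1)s^{2N-2}\,ds\le\kappa .$$
As $m\ge2$, the three terms sum to at most $(\frac12+\sqrt2+1)\kappa<3\kappa$. ∎

### C.2 Construction of the Martingale

Identify $\mathbb C^m$ with a $2m$-dimensional subspace of $\mathbb R^d$. We call its coordinates *channels*, with basis vectors $e_0,\dots,e_{m-1}$. Fix unit vectors $u,v$ with $\|X^Tv\|^2=\alpha$. Regarding $e_0$ as a real vector, set $W_N=e_0v^T$ and $W_1=ue_0^T$.

The other layers are complex $m\times m$ matrices, extended by zero to $\mathbb R^d$. Layers not specified below equal $\operatorname{diag}(1,0,\dots,0)$. If $W_2\cdots W_{N-1}e_0=\zeta e_0$ with $\zeta\in\mathbb C$, then
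$$\bar g(W)=\tfrac12(\operatorname{Re}\zeta)^2.\tag{C.2}$$

**Turns.** For $n\ge2$, an *$n$-turn* multiplies a complex number by $1+\mathrm i\xi\tan\frac\pi{2n}$, where $\xi$ is a fresh uniform random sign. It preserves the conditional expectation and changes the argument by $\pm\frac\pi{2n}$. It multiplies the modulus by the nonrandom factor
$$\Big(1+\tan^2\frac\pi{2n}\Big)^{1/2}\le e^{2/n^2}.\tag{C.3}$$

**Routers.** Fix $M\ge2$. A *router* has levels $p=0,\dots,\ell-1$, applied in this order. For each $0\le a<2^p$ there is a *switch* $(p,a)$, which carries a complex number $\sigma$ that is initially positive. Level $p$ consists of $M$ identical layers. Each acts on the channels $a$ and $a+2^p$ by the real matrix
$$\begin{pmatrix}\operatorname{Re}\sigma&-\operatorname{Im}\sigma\\ \operatorname{Im}\sigma&\operatorname{Re}\sigma\end{pmatrix}$$
of the corresponding switch, and vanishes on channels with index at least $2^{p+1}$.

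To *flip* a switch is to apply an $M$-turn to its number. After an even number of flips, the level sends $e_a$ to $\pm|\sigma|^Me_a$. After an odd number, it sends $e_a$ to $\pm|\sigma|^Me_{a+2^p}$.

The product $\Gamma$ of the router's layers is real and has at most one nonzero entry in each row and column. Moreover, $\Gamma e_0=\pm\mu e_a$ for some channel $a$, where $\mu$ is a product of $\ell M$ switch moduli. We say that the router *points to* $a$.

The switches form a complete binary tree whose leaves are the channels. The children of $(p,a)$ are $(p+1,a)$ and $(p+1,a+2^p)$. Suppose all flip counts are even, so that the router points to $0$. Flip every switch once, in the recursive order: left subtree, root, right subtree. By induction on $\ell$, these $m-1$ flips make the router point successively to all other channels. Flipping every switch once more makes all counts even again. We call this whole sequence a *sweep*.

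**Groups.** Fix $n_0\geq 1$. A *group* consists of the following layers, applied in this order:

1. a router;
2. $n_0$ copies of $\Lambda=\operatorname{diag}(z_0,\dots,z_{m-1})$;
3. the transposes of the router's layers, in reverse order.

It has $n_0+2\ell M$ layers. If its router points to $a$, it maps $e_0$ to
$$\Gamma^T\Lambda^{n_0}\Gamma e_0=\mu^2z_a^{n_0}e_0.\tag{C.4}$$

All layers are real-affine functions of the numbers $\sigma$ and $z_a$. Hence any fixed schedule of turns defines a martingale, also when several numbers are turned simultaneously with a common sign. All moduli are nonrandom. For every number that is turned, we choose the positive initial value so that its final modulus is $r$.

### C.3 Proof of Theorem 9

(i) **Parameters.** Take $\ell=\lfloor\log_2d\rfloor-1$, so that $m-1\ge d/8$. Set
$$J=\lfloor\log_8(N/\ell^5)\rfloor-2,\qquad G=2^J\ell,\qquad M=8JG\ell,\qquad n_0=\Big\lfloor\frac N{2G}\Big\rfloor,\qquad n_j=2^jn_0 .$$
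Since $N\ge2^{11}\ell^6$, we have $N/\ell^5\ge8^3N^{1/6}$. Hence $J\ge\frac1{18}\log_2N$, and in particular $J\ge1$. We also have $N\ge64\cdot8^J\ell^5$. Using $J\le2^J$, we obtain
$$2G\ell M=16J4^J\ell^4\le\frac N{4\ell},\qquad2\le n_j\le\frac N{4\ell}\quad(0\le j<J),\qquad\frac N4\le Gn_0\le\frac N2.\tag{C.5}$$
We concatenate $G$ groups, each with its own numbers and with $z_0=1$. By (C.5), they occupy at most $3N/4\le N-2$ layers.

**Schedule.** There are stages $j=0,\dots,J-1$. In stage $j$, split the groups into consecutive blocks of $2^j$ groups, and process the blocks one after another.

To process a block, sweep all its routers simultaneously. The routers outside the block keep pointing to $0$. Whenever the routers of the block point to a channel $a\ne0$ for the first time in this sweep, pause and perform $n_j$ *active steps*. Each active step applies a common $n_j$-turn to the numbers $z_a$ of all groups in the block.

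At the end, every switch and every $z_a$ with $a\ne0$ has modulus $r$. The final point is therefore thin.

**Oscillation.** During an active step, (C.4) shows that $\zeta$ is a positive multiple of $\prod z_a^{n_0}$, where the product runs over the current block. The step rotates this product by $\pm\pi/2$.

The partitions into blocks are nested. So every earlier active step that affected this product took place in the same block or in a sub-block, and also rotated it by $\pm\pi/2$. Thus each active step takes $\zeta$ from the real axis to the imaginary axis or conversely, and the direction of this change is nonrandom.

**Size of the oscillation.** Every switch is flipped $2J$ times, so (C.3) gives $|\sigma|\ge re^{-4J/M^2}$ throughout. From the start of stage $j$ to the end, the modulus of $z_a$ grows by a factor of at most
$$\exp\Big(\sum_{i\ge j}\frac2{n_i}\Big)\le e^{4/n_j}.$$
Hence $|z_a|\ge re^{-4/n_j}$ during stage $j$. By (C.4) and (C.5), before and after each active step,
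$$|\zeta|\ge\big(re^{-4J/M^2}\big)^{2G\ell M}\big(re^{-4/n_j}\big)^{n_j}=e^{-5}r^{2G\ell M+n_j}\ge\frac{e^{-5}}{\sqrt2}.$$
By (C.2), every active step changes $\mathbb E\bar g$ by at least $e^{-10}/4$ in modulus.

**Counting.** Each stage has
$$\frac G{2^j}(m-1)n_j=Gn_0(m-1)\ge\frac{Nd}{32}$$
active steps. Lemma 15 gives
$$3\kappa\ge\frac{e^{-10}}4\cdot\frac{Nd}{32}\cdot\frac{\log_2N}{18},$$
which implies (i).

(ii) If $N<800$, the claim follows from $\kappa\ge1$. Otherwise take
$$\ell=\min\{\lfloor\log_2d\rfloor-1,\ \lfloor N/800\rfloor\}.$$
Use a single group with $M=48$ and $n_0=1$. It has $96\ell+1\le N-2$ layers. Perform only the first half of a sweep, so that each switch is flipped once. Keep the numbers $z_a$ fixed, equal alternately to $0$ and $r$ in the order in which the channels are visited. The final point is thin.

Throughout, $|\sigma|\ge re^{-2/M^2}$. By (C.2) and (C.4), $\bar g$ alternates between $0$ and nonrandom values that are at least
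$$\tfrac12r^{4\ell M+2}e^{-8\ell/M}\ge\tfrac12r^{194\ell}e^{-\ell/6}\ge\tfrac12\,2^{-\ell/2}.$$
There are $m-1\ge2^{\ell-1}$ steps, so Lemma 15 gives $\kappa\ge2^{\ell/2}/12$. Finally, $2^{\ell/2}\ge\frac12\min\{\sqrt d,2^{N/1600}\}$. ∎
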